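\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{statement}{Statement}[section]
\newtheorem{lemma}[statement]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\hat g}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}_{\mathcal{E}}}

\title{Hysteresis-Free Gradient Estimation in Unrolled Computation Graphs
with Closed-Loop Evolution Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent networks, learned optimizers and hyperparameter schedules are trained through long unrolled computation graphs. Persistent Evolution Strategies (PES) and its successors update the parameters partway through such a graph, yet their unbiasedness theorems assume that the parameters stay fixed. Once updates are made, they are biased even on quadratic losses. We introduce Closed-Loop Evolution Strategies (CLES), which is exactly unbiased for the gradient at the \emph{current} parameters, when an arbitrary optimizer chooses these from the earlier estimates. It estimates the smoothed gradient of general losses, and the true gradient of every loss with Lipschitz gradient. Its expected cost is a constant number of full unrolls per inner problem. We give an exact formula for its error and prove matching lower bounds over all unbiased black-box estimators.
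\end{abstract}

\section{Introduction}

In recurrent learning, hyperparameter tuning and optimizer meta-training, one parameter vector drives a dynamical system for many steps. Waiting for the last step before each update is slow, and truncating the system biases the gradient. PES \cite{pes} avoids both problems by keeping perturbed particles alive across partial unrolls. Its authors prove that it is unbiased for a smoothed loss, and for the true loss when that is quadratic \cite[Statement 4.1]{pes}.

This theorem concerns fixed parameters, whereas the algorithm changes them after every partial unroll. The particles then carry states computed with old parameters, an effect called \emph{hysteresis}. Vicol et al.\ \cite{pes} regard it as inherent to online methods, and remark that removing it would take a full unroll per update. The later analyses of \cite{single,nres} also fix the parameters.

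We show that the bias from hysteresis can be removed exactly with a constant expected number of full unrolls in total, however many updates are made. We split the displacement of the parameters along a binary tree and correct each piece, with small probability, using particles that have not yet influenced the optimizer.

\paragraph{Contributions}
\begin{itemize}
\item We extend the unbiasedness theorem of \cite{pes} from fixed parameters to arbitrary closed-loop updates. For smoothed and for quadratic losses, this needs only the access to the graph that PES has. If particles may occasionally be restarted, we obtain the true gradient of all losses with Lipschitz gradient (Statement~\ref{st:main}).
\item We compute the mean squared error exactly, including the feedback between estimates and parameters (Statement~\ref{st:var}).
\item We determine the minimax error of unbiased estimation over $T$ updates. For parameter paths with H\"older exponent $h$, the price of moving the parameters is independent of $T$ when $h>1/2$, grows as $\log^2T$ when $h=1/2$, and grows as $T^{1-2h}$ when $h<1/2$. CLES attains all three rates (Statement~\ref{st:minimax}).
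\item We show that restarts are necessary for general smooth losses, and that conditional unbiasedness would cost a factor $T$ (Statement~\ref{st:limits}).
\end{itemize}

\section{Background}

\paragraph{Problem Setup.}
An inner problem has rounds $t=0,\dots,T-1$, each consisting of one partial unroll. We take $T\ge4$ to be a power of two, padding if needed. The initial state and the inputs are fixed. A particle that uses parameters $\phi_0,\dots,\phi_t\in\R^P$ incurs the loss $L_t(\phi_0,\dots,\phi_t)$ in round $t$. We write $L_t(\theta)=L_t(\theta,\dots,\theta)$, and $\nabla L_t$ is the gradient of this function of $\theta$.

\paragraph{Access and Cost.}
States can be stored and copied but not inspected. A \emph{call} advances a state by one round, with chosen parameters, and reveals the loss. The \emph{cost} of an estimator is its expected number of calls divided by $T$. An estimator is \emph{lockstep} if during round $t$ it executes only round $t$ of the graph. For example, PES with $N$ antithetic pairs is lockstep and has cost $2N$. An estimator with \emph{replay} may also restart from the initial state and catch up, paying for every call.

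\paragraph{Smoothing.}
Let $\epsilon_0,\epsilon_1,\ldots$ have law $\mathcal N(0,\sigma^2I)$. They are independent in PES and all equal under noise reuse \cite{single,nres}. Let $\kappa_t$ be the number of independent vectors among $\epsilon_0,\dots,\epsilon_t$, namely $t+1$ or $1$, and let $\xi_t$ be the sum of those $\kappa_t$ vectors. Abbreviate $L_t(\theta+\epsilon_0,\dots,\theta+\epsilon_t)$ to $L_t(\theta+\epsilon)$. The smoothed loss is $\tilde L_t(\theta)=\E L_t(\theta+\epsilon)$.

\paragraph{Hysteresis.}
In round $t$ the estimator receives $\theta_t$ and returns $\g_t$. The starting point $\theta_0$ is deterministic. An \emph{optimizer} is any measurable rule that computes $\theta_{t+1}$ from $\g_0,\dots,\g_t$ and a private random seed. For targets $F_t=L_t$ or $F_t=\tilde L_t$, we call the estimator \emph{closed-loop unbiased} if
\begin{equation}\label{eq:cl}
\E\big[\g_t-\nabla F_t(\theta_t)\big]=0\qquad\text{for all }t,
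\end{equation}
whatever the optimizer, subject to integrability of its iterates. For the optimizer that never moves, this is the notion used in \cite{pes}.

PES violates \eqref{eq:cl}, with or without noise reuse. Take $L_t=\frac12\|\phi_0\|^2$, so that $\nabla F_t(\theta)=\theta$. An antithetic pair returns $\xi_t\langle\epsilon_0,\theta_0\rangle/\sigma^2$, which has mean $\theta_0$. Under SGD with step size $\alpha$ we get $\E\theta_t=(1-\alpha t)\theta_0$. The bias is therefore $\alpha t\theta_0$, for every $N$ and $\sigma$.

\section{Related Work}

Table~\ref{tab:compare} summarizes the available guarantees.

\begin{table}[h]
\centering\small
\begin{tabular}{llcc}
\toprule
Method & True gradient for & Unbiased with updates & Cost\\
\midrule
PES \cite{pes}, ES-Single \cite{single} & quadratic losses & no & $O(1)$\\
Noise-reuse ES \cite{nres} & losses with linear odd part & no & $O(1)$\\
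Random differences \cite{chen,ma}, run once & Lipschitz gradients & no & $O(1)$\\
Random differences, rerun each round & Lipschitz gradients & yes & $\Theta(T)$\\
\midrule
CLES, lockstep & quadratic losses & yes & $O(1)$\\
CLES, replay & Lipschitz gradients & yes & $O(1)$\\
\bottomrule
\end{tabular}
\caption{\textbf{Unbiasedness guarantees.} Cost counts full unrolls per inner problem, for one sample.}
\label{tab:compare}
\end{table}

\paragraph{Online Estimators.}
The closest works are \cite{pes,single,nres}. The latter two reduce the variance of PES by reusing noise. Mass\'e and Ollivier \cite{masse} prove local convergence of real-time recurrent learning despite hysteresis, using small learning rates. Farr et al.\ \cite{farr} reduce its staleness error with a first-order Taylor correction. Neither removes the bias exactly.

\paragraph{Randomized Telescoping.}
Sampling the terms of a telescoping sum is a standard way to remove bias \cite{mcleish,rhee}. It has been applied to the unroll length \cite{beatson} and to the radius of a finite difference \cite{chen,ma}. We apply it to the optimizer's own path. Sums of gradient differences along a path appear in SARAH \cite{sarah}, and are arranged in a binary tree in \cite{asi}. Our indexing of the tree is Fenwick's \cite{fenwick}. The individual particle estimators below adapt known ones, credited where they appear. Our contribution is their closed-loop combination, its analysis, and the lower bounds. The role of the nuclear norm in those bounds parallels its role in unbiased low-rank approximation \cite{benzing}.

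\section{Closed-Loop Evolution Strategies}

We first derive the estimator and state that it is unbiased. We then give the algorithm and analyze its variance.

\paragraph{Derivation.}
For $1\le s<T$, let $w(s)$ be the largest power of two dividing $s$, and put $s^-=s-w(s)$. The set
\[
\cA(t)=\{s\ge1:\ s\le t<s+w(s)\}
\]
consists of the nonzero numbers obtained from $t$ by clearing some number of its lowest binary digits. These are $t,t^-,(t^-)^-,\dots$, so
\begin{equation}\label{eq:tel}
\nabla F_t(\theta_t)=\nabla F_t(\theta_0)+\sum_{s\in\cA(t)}\big(\nabla F_t(\theta_s)-\nabla F_t(\theta_{s^-})\big).
\end{equation}
The two points in the term of node $s$ are known in round $s$, and the term is needed for exactly $w(s)$ rounds.

We use two kinds of particle groups. A \emph{base} outputs random vectors $X_t$, and a \emph{probe} outputs random vectors $Y_t(a,b)$. For deterministic $a,b$ they must satisfy
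\begin{equation}\label{eq:parts}
\E X_t=\nabla F_t(\theta_0),\qquad \E Y_t(a,b)=\nabla F_t(a)-\nabla F_t(b),\qquad Y_t(a,a)=0.
\end{equation}
Choose rates $\mu_s>0$ with sum $\mu$. We run $N$ bases and give node $s$ a number $M_s\sim\mathrm{Poisson}(\mu_s)$ of probes, all with independent randomness. The CLES estimate is
\begin{equation}\label{eq:cles}
\g_t=\frac1N\sum_{i=1}^NX_t^{(i)}+\sum_{s\in\cA(t)}\frac1{\mu_s}\sum_{i=1}^{M_s}Y_t^{(s,i)}(\theta_s,\theta_{s^-}).
\end{equation}
A probe influences later iterates, but it has no effect on its own arguments or on the rounds in which it is used. This is why feedback creates no bias.

\paragraph{Bases and Probes.}
We use the following constructions.

\emph{(a) General losses.} The base is an antithetic PES pair centered at $\theta_0$:
\[
X_t=\xi_t\big(L_t(\theta_0+\epsilon)-L_t(\theta_0-\epsilon)\big)/(2\sigma^2).
\]
The probe is one particle centered at $\theta_0$, with importance weights as in \cite{campos}:
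\[
Y_t(a,b)=L_t(\theta_0+\epsilon)\big(\nabla\ell_t(a)-\nabla\ell_t(b)\big),\qquad
\ell_t(a)=\exp\Big(\frac{\langle a-\theta_0,\xi_t\rangle}{\sigma^2}-\frac{\kappa_t\|a-\theta_0\|^2}{2\sigma^2}\Big).
\]

\emph{(a$'$) Bounded losses, with replay.} Keep the same base. Following \cite{shen}, draw $x$ uniformly from the segment $[a,b]$, and set
\[
Y_t(a,b)=\sigma^{-4}L_t(x+\epsilon)\,(\xi_t\xi_t^\top-\kappa_t\sigma^2I)(a-b).
\]

\emph{(b) Quadratic losses.} Use the base of (a) with noise reuse. The probe is a four-particle mixed difference in the style of \cite{spall}. For independent $u,v\sim\mathcal N(0,I)$,
\[
Y_t(a,b)=\frac{L_t(\theta_0+\sigma u+\sigma v)-L_t(\theta_0+\sigma u)-L_t(\theta_0+\sigma v)+L_t(\theta_0)}{\sigma^2}\,\langle v,a-b\rangle\,u.
\]

\emph{(c) Smooth losses, with replay.} Draw $u$ uniformly from the unit sphere and, independently, an integer $J\ge1$ with $\Pr(J=j)=2^{-j}$. With $q(r)=(L_t(\theta+ru)-L_t(\theta))/r$, the four-particle estimator of \cite{chen,ma} is
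\[
D_t(\theta,\rho)=q(\rho)+2^J\big(q(2^{-J}\rho)-q(2^{1-J}\rho)\big).
\]
Fix $\rho_0>0$ and set
\[
X_t=PD_t(\theta_0,\rho_0)\,u,\qquad Y_t(a,b)=P\big(D_t(a,\rho)-D_t(b,\rho)\big)u,\qquad \rho=\frac{\|a-b\|}{2\sqrt P},
\]
with $Y_t(a,a)=0$.

In (a) and (b), the trajectories of the particles do not depend on $a$ and $b$. These probes can therefore start in round $0$ and run in lockstep.

\paragraph{CLES is Unbiased under Online Updates.}
Our main result is proved in Appendix~\ref{app:bias}.

\begin{statement}[CLES is unbiased]\label{st:main}
For every optimizer, every $N\ge1$ and all positive rates, CLES satisfies
\[
\E\big[\g_t-\nabla F_t(\theta_t)\big]=0\qquad(0\le t<T)
\]
in each of the following cases, using the construction with the same label.
\begin{itemize}
\item[(a)] The losses are measurable and bounded by a multiple of $1+\|(\phi_0,\dots,\phi_t)\|^p$ for some $p\ge0$, the iterates have finite $p$-th moments, and $F_t=\tilde L_t$. The estimator is lockstep, with cost at most $2N+\mu$.
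\item[(b)] Each $L_t(\theta)$ is quadratic, the iterates are integrable, and $F_t=L_t$. The estimator is lockstep, with cost at most $2N+4\mu$.
\item[(c)] Each $\nabla L_t$ is Lipschitz, the iterates are integrable, and $F_t=L_t$. The estimator uses replay, with cost at most $4N+8\mu$.
\end{itemize}
For bounded losses and integrable iterates, (a$'$) is also unbiased for $\tilde L_t$, with cost at most $2N+\mu$.
\end{statement}

If the parameters never move, all probes return zero and case (a) is exactly antithetic PES. Smoothing changes a quadratic only by a constant, so this recovers the theorem of \cite{pes}. If the iterates are uniformly bounded, case (c) evaluates the losses only on a bounded set, and it then covers all $C^2$ losses.

For quadratic losses and SGD with any step size, \eqref{eq:cl} gives
\[
\E\theta_{t+1}=\E\theta_t-\alpha\nabla L_t(\E\theta_t).
\]
The mean trajectory is thus the one obtained by recomputing the exact gradient from the initial state before every update.

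\paragraph{Algorithm.}
Start the $N$ bases. In lockstep mode, also draw all $M_s$ and start the probes. In each round $t$:
\begin{enumerate}
\item In replay mode, if $t\ge1$, draw $M_t$ and run that many new probes for $(\theta_t,\theta_{t^-})$ through rounds $0,\dots,t-1$.
\item Advance all live particles by one round.
\item Send \eqref{eq:cles} to the optimizer and receive $\theta_{t+1}$.
\item Discard the probes of the nodes $s$ with $s+w(s)=t+1$.
\end{enumerate}
Each particle stores one state and $O(P)$ numbers. In addition, $O(\log T)$ past iterates are kept.

\subsection{Variance Analysis}

Let $V_t=\operatorname{tr}\operatorname{Var}(X_t)$ and $Q_t(a,b)=\E\|Y_t(a,b)\|^2$. Table~\ref{tab:const} gives constants with $V_t\le V$ and $Q_t(a,b)\le\Lambda^2\|a-b\|^2$.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
& Assumption & $V$ & $\Lambda^2$\\
\midrule
(a) & $|L_t|\le\bar L$, iterates within $r$ of $\theta_0$ & $P\kappa\bar L^2/\sigma^2$ & $(P+1)\kappa^2\bar L^2\sigma^{-4}e^{3\kappa r^2/\sigma^2}$\\
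(a$'$) & $|L_t|\le\bar L$ & $P\kappa\bar L^2/\sigma^2$ & $(P+1)\kappa^2\bar L^2\sigma^{-4}$\\
(b) & quadratic, $\nabla L_t$ is $\beta$-Lipschitz & $(P+1)G^2$ & $(P+2)^2\beta^2$\\
(c) & $\nabla L_t$ is $\beta$-Lipschitz & $PG^2+P^2\beta^2\rho_0^2$ & $2P\beta^2$\\
\bottomrule
\end{tabular}
\caption{\textbf{Variance constants.} Here $G\ge\max_t\|\nabla F_t(\theta_0)\|$ and $\kappa=\max_t\kappa_t$, so $\kappa=1$ under noise reuse.}
\label{tab:const}
\end{table}

We describe the motion of the parameters by $R>0$ and $h\in(0,1]$ such that
\begin{equation}\label{eq:holder}
\E\|\theta_t-\theta_s\|^2\le R^2\big(|t-s|/T\big)^{2h}\qquad\text{for all }s,t.
\end{equation}
Steps of length at most $R/T$ give $h=1$, and a random walk gives $h=1/2$. The matching rates are
\begin{equation}\label{eq:rates}
\mu_s=\frac{2\mu}{S_h}\Big(\frac{w(s)}T\Big)^{h+1/2},\qquad
S_h=\sum_{k=1}^{\log_2T}2^{k(1/2-h)}\asymp
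\begin{cases}1&h>1/2,\\ \log T&h=1/2,\\ T^{1/2-h}&h<1/2.\end{cases}
\end{equation}
Throughout, $\asymp$, $\lesssim$ and $\gtrsim$ hide constants that depend only on $h$.

\begin{statement}[Error of CLES]\label{st:var}
In the setting of Statement~\ref{st:main}, whenever the right side is finite,
\begin{equation}\label{eq:exact}
\E\|\g_t-\nabla F_t(\theta_t)\|^2=\frac{V_t}N+\sum_{s\in\cA(t)}\E\frac{Q_t(\theta_s,\theta_{s^-})}{\mu_s}.
\end{equation}
With the constants of Table~\ref{tab:const}, the following hold.
\begin{itemize}
\item[(i)] Under \eqref{eq:holder} and \eqref{eq:rates}, the error \eqref{eq:exact} is at most $V/N+\Lambda^2R^2S_h^2/(2\mu)$.
\item[(ii)] In (a$'$), (b) and (c), let each $\nabla F_t$ be $\beta$-Lipschitz and use \eqref{eq:rates} with $h=1$. Then SGD with $\alpha T(\beta+\Lambda\sqrt{3/\mu})\le1/2$ satisfies \eqref{eq:holder} with $h=1$ and $R=2\alpha T(G+\sqrt{V/N})$.
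\item[(iii)] In (a$'$) and (c), fix $\lambda>0$ and use the adaptive rates $\mu_s=\lambda\|\theta_s-\theta_{s^-}\|\sqrt{w(s)/T}$, omitting nodes of rate zero. CLES remains unbiased. For any optimizer with expected path length $\Gamma<\infty$, it uses at most $(1+\sqrt2)\lambda\Gamma$ probes in expectation, and the average of \eqref{eq:exact} over $t$ is at most $V/N+(1+\sqrt2)\Lambda^2\Gamma/\lambda$.
\end{itemize}
\end{statement}

The proof is in Appendix~\ref{app:var}. The tree matters for rough paths. If each $\theta_t$ were compared directly with $\theta_0$, the same calculation would give $T$ in place of $S_h^2$. Summing consecutive differences would give $T^{2-2h}$. For a random walk both factors equal $T$, against $\log^2T$ for the tree.

\section{Lower Bounds}

Fix $G,\beta,R>0$ and $h\in(0,1]$. A graph is \emph{admissible} if every $\nabla L_t$ is $\beta$-Lipschitz and $\|\nabla L_t(\theta_0)\|\le G$. The \emph{risk} of an estimator is the supremum of
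\[
\frac1T\sum_t\E\|\g_t-\nabla L_t(\theta_t)\|^2
\]
over admissible graphs and optimizers whose iterates satisfy \eqref{eq:holder}.

We compare CLES with all \emph{competitors}. A competitor is any randomized, adaptive estimator that has cost at most $C$ on every graph, and is unbiased for $\nabla L_t(\theta_t)$ on admissible graphs along deterministic paths satisfying \eqref{eq:holder}. This asks less than \eqref{eq:cl}. We assume $8\le C\le P/48$, so there are fewer particles than parameters.

\begin{statement}[CLES is minimax optimal]\label{st:minimax}
Suppose that $h>1/2$, or that $P\ge K_h\log T$ for a sufficiently large constant $K_h$. The infimum of the risk over all competitors is
\[
\asymp\ \frac PC\big(G^2+\beta^2R^2S_h^2\big),
\]
and CLES with construction (c) attains this order.
\end{statement}

The first term is the usual variance of ES at fixed parameters. The second is the price of staying unbiased while they move. The next result explains the form of Statement~\ref{st:main}.

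\begin{statement}[Limits of stronger guarantees]\label{st:limits}\leavevmode
\begin{itemize}
\item[(i)] Restrict the admissible graphs to quadratic losses, and let $h>1/2$. The infimum of the risk over lockstep competitors is $\asymp(PG^2+P^2\beta^2R^2)/C$. CLES with construction (b) attains this order.
\item[(ii)] Without this restriction, every lockstep competitor has infinite risk.
\item[(iii)] A competitor with $\E[\g_t\mid\g_0,\dots,\g_{t-1}]=\nabla L_t(\theta_0)$ along the constant path has risk $\gtrsim TPG^2/C$.
\end{itemize}
\end{statement}

Both statements are proved in Appendix~\ref{app:lower}. By (iii), the factor $T$ anticipated in \cite{pes} is unavoidable for conditional unbiasedness, although it is unnecessary for the notion in their theorem.

\section{Conclusion}

CLES remains exactly unbiased while an arbitrary optimizer acts on its estimates. Its expected cost is of the same order as that of PES, and its error is minimax optimal for smooth losses. Some limitations remain. A replay delays the round in which it occurs. The lockstep variance bound for general losses is exponential in the squared displacement, and we prove no lower bound for smoothed targets. Our results are theoretical, and we have not evaluated CLES empirically.

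\appendix
\section*{Supplementary Material}
Appendix~\ref{app:bias} proves unbiasedness and the constants in Table~\ref{tab:const}. Appendix~\ref{app:var} computes the error, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Proof that CLES is Unbiased}\label{app:bias}

\subsection{The Feedback Loop}

Assume \eqref{eq:parts} for now, and regard the entire noise sequence of each group as drawn at once. For $s\ge1$, let $\cF_s$ be generated by the optimizer's seed, the noise of the bases, and the counts and noise of all nodes $s'<s$. The estimate $\g_j$ uses only nodes $s'\le j$. By induction, $\theta_0,\dots,\theta_s$ are therefore $\cF_s$-measurable. Given $\cF_s$, the count $M_s$ is Poisson$(\mu_s)$, and the probes of node $s$ have fresh independent noise. This also holds in lockstep mode, because those probes enter no estimate before round $s$.

Fix $t$. Put $Z_0=\frac1N\sum_iX_t^{(i)}-\nabla F_t(\theta_0)$ and, for $s\in\cA(t)$,
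\[
Z_s=\frac1{\mu_s}\sum_{i=1}^{M_s}Y_t^{(s,i)}(\theta_s,\theta_{s^-})-\big(\nabla F_t(\theta_s)-\nabla F_t(\theta_{s^-})\big).
\]
By \eqref{eq:tel},
\begin{equation}\label{eq:mart}
\g_t-\nabla F_t(\theta_t)=Z_0+\sum_{s\in\cA(t)}Z_s.
\end{equation}
Although $Z_s$ involves the loss of round $t$, it is $\cF_{s+1}$-measurable, since its particles use no iterate later than $\theta_s$. Likewise, $Z_0$ is $\cF_1$-measurable.

Let $m(a,b)=\E\|Y_t(a,b)\|$. Then $\E[\|Z_s\|\mid\cF_s]\le2m(\theta_s,\theta_{s^-})$. If this bound is integrable, then \eqref{eq:parts} and $\E[M_s\mid\cF_s]=\mu_s$ give $\E[Z_s\mid\cF_s]=0$. Also $\E Z_0=0$, so \eqref{eq:mart} has mean zero.

The argument for round $t$ needs moments only of $\theta_0,\dots,\theta_t$. In particular, SGD iterates in case (b) are integrable by induction. The argument also allows $\mu_s$ to be $\cF_s$-measurable.

Each particle makes at most $T$ calls, and the expected number of probes is $\mu$. This gives the stated costs. It remains to verify \eqref{eq:parts} and to bound $m$. Except in case (a), we use $m(a,b)\le\Lambda\|a-b\|$.

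\subsection{The Constructions}

\paragraph{Construction (a).}
The function $\ell_t(a)$ is the likelihood ratio for shifting each of the $\kappa_t$ Gaussian vectors by $a-\theta_0$. Hence $\tilde L_t(a)=\E[L_t(\theta_0+\epsilon)\ell_t(a)]$. Polynomial growth and Gaussian tails allow repeated differentiation under the expectation, which gives the mean of $Y_t$. We have
\[
\nabla\ell_t(a)=\ell_t(a)\big(\xi_t-\kappa_t(a-\theta_0)\big)/\sigma^2.
\]
Taking $a=\theta_0$ and using the symmetry of $\epsilon$ gives the mean of $X_t$. Undoing the shift gives
\[
\E\|L_t(\theta_0+\epsilon)\nabla\ell_t(a)\|=\sigma^{-2}\,\E\|L_t(a+\epsilon)\xi_t\|=O(1+\|a\|^p).
\]
So $m(\theta_s,\theta_{s^-})$ is integrable.

Now let $|L_t|\le\bar L$. Then $\E\|X_t\|^2\le\bar L^2\E\|\xi_t\|^2/\sigma^4=P\kappa_t\bar L^2/\sigma^2$. In the coordinates $a'=\sqrt{\kappa_t}(a-\theta_0)/\sigma$ we have $\E[\ell_t(a)\ell_t(b)]=e^{\langle a',b'\rangle}$. Applying $\sum_i\partial_{a'_i}\partial_{b'_i}$ gives $(P+\langle a',b'\rangle)e^{\langle a',b'\rangle}$. Differentiate once more in each of $a',b'$ along a vector $d$, and set $b'=a'$ and $y=\|a'\|^2$. This yields
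\begin{align}
\E\|\nabla^2\ell_t(a)d\|^2
&=\frac{\kappa_t^2}{\sigma^4}e^y\big[(P+1+y)\|d\|^2+(P+2+y)\langle a',d\rangle^2\big]\notag\\
&\le\frac{\kappa_t^2}{\sigma^4}(P+1)(1+y)^2e^y\|d\|^2
\le\frac{\kappa_t^2}{\sigma^4}(P+1)e^{3y}\|d\|^2.\label{eq:hess}
\end{align}
Write $\nabla\ell_t(a)-\nabla\ell_t(b)$ as an integral along $[b,a]$. On this segment $y\le\kappa r^2/\sigma^2$, and Jensen's inequality gives the stated $\Lambda$.

\paragraph{Construction (a$'$).}
Apply the preceding formulas with center $x$ in place of $\theta_0$. At the center, $\nabla^2\ell_t=\sigma^{-4}(\xi_t\xi_t^\top-\kappa_t\sigma^2I)$. Thus $\E[Y_t\mid x]=\nabla^2\tilde L_t(x)(a-b)$, and averaging over $x$ gives \eqref{eq:parts}. The value of $\Lambda$ follows from \eqref{eq:hess} with $y=0$.

\paragraph{Construction (b).}
Let $H$ be the Hessian of $L_t$, and let $d=a-b$. Then $X_t=\sigma^{-2}\epsilon_0\epsilon_0^\top\nabla L_t(\theta_0)$ and $Y_t=uu^\top Hvv^\top d$, which have the required means. The identity $\E[\langle u,z\rangle^2\|u\|^2]=(P+2)\|z\|^2$ gives $V_t=(P+1)\|\nabla L_t(\theta_0)\|^2$ and
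\[
Q_t=(P+2)\E\big[\|Hv\|^2\langle v,d\rangle^2\big]
=(P+2)\big(\|H\|_F^2\|d\|^2+2\|Hd\|^2\big)\le(P+2)^2\beta^2\|d\|^2.
\]

\paragraph{Construction (c).}
The function $q(r)=\int_0^1\langle\nabla L_t(\theta+xru),u\rangle\,dx$ is $(\beta/2)$-Lipschitz, with $q(0)=\langle\nabla L_t(\theta),u\rangle$. The expectation over $J$ telescopes, and the series converges absolutely. Hence
\[
\E[D_t(\theta,\rho)\mid u]=q(0),\qquad|D_t(\theta,\rho)-q(0)|\le\beta\rho/2+\beta\rho/2=\beta\rho.
\]
Since $\E uu^\top=I/P$, we obtain \eqref{eq:parts}. Separating the conditional mean given $u$ from the remainder gives $\E\|X_t\|^2\le PG^2+P^2\beta^2\rho_0^2$ and
\[
Q_t(a,b)\le P\|\nabla L_t(a)-\nabla L_t(b)\|^2+P^2(2\beta\rho)^2\le2P\beta^2\|a-b\|^2.
\]
This proves Statement~\ref{st:main} and Table~\ref{tab:const}. \qed

\section{CLES Variance}\label{app:var}

The terms of \eqref{eq:mart} are martingale differences, so they are orthogonal. A sum of Poisson$(\mu_s)$ many independent copies of $Y$ has total variance $\mu_s\E\|Y\|^2$. Therefore $\E[\|Z_s\|^2\mid\cF_s]=Q_t(\theta_s,\theta_{s^-})/\mu_s$, which proves \eqref{eq:exact}.

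\paragraph{Part (i).}
Say that $s$ has level $k$ if $w(s)=2^{-k}T$. There are $2^{k-1}$ nodes of level $k$, so the rates \eqref{eq:rates} sum to $\mu$. The set $\cA(t)$ contains at most one node of each level. Hence the sum in \eqref{eq:exact} is at most
\[
\sum_k\Lambda^2R^22^{-2kh}\cdot\frac{S_h2^{k(h+1/2)}}{2\mu}=\frac{\Lambda^2R^2S_h^2}{2\mu}.
\]

\paragraph{Part (ii).}
Let $g_*=2(G+\sqrt{V/N})$, so that $R=\alpha Tg_*$. Suppose $\E\|\g_j\|^2\le g_*^2$ for all $j<t$. By Minkowski's inequality, \eqref{eq:holder} holds with $h=1$ for indices up to $t$. This is all that part (i) uses in round $t$. Since $S_1^2/2<3$,
\[
\big(\E\|\g_t\|^2\big)^{1/2}\le G+\beta R+\sqrt{V/N}+\Lambda R\sqrt{3/\mu}\le g_*/2+g_*/2.
\]
The claim follows by induction.

\paragraph{Part (iii).}
These rates are $\cF_s$-measurable, and omitted nodes contribute zero to \eqref{eq:tel}. So unbiasedness and \eqref{eq:exact} still hold. Put
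\[
W=\E\sum_s\|\theta_s-\theta_{s^-}\|\sqrt{w(s)/T}.
\]
Within one level the intervals $[s^-,s]$ are disjoint, so $W\le\Gamma\sum_{k\ge1}2^{-k/2}=(1+\sqrt2)\Gamma$. The expected number of probes is $\lambda W$. Node $s$ is used in $w(s)$ rounds, so the average of \eqref{eq:exact} is at most $V/N+\Lambda^2W/\lambda$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

The upper bounds in Statements~\ref{st:minimax} and~\ref{st:limits}(i) follow from Statement~\ref{st:var}(i), with $N=\lfloor C/8\rfloor$, $\mu=C/16$ and $\rho_0=G/(\beta\sqrt P)$.

For the lower bounds, take $\theta_0=0$ and $T'=T/2$. Given $f:\R^P\to\R$, consider the graph whose state stores $\phi_0$ and whose losses are
\[
L_t=0\quad(t<T'),\qquad L_t=f(\phi_0)\quad(t\ge T').
\]
Observing $f$ at a new point takes a separate chain of more than $T'$ calls. A competitor thus observes $f$ at no more than $2C$ points in expectation. All paths below are deterministic, with $\theta_t=0$ for $t\le T'$.

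\subsection{Unbiased Estimation from Linear Measurements}

\begin{lemma}\label{lem:meas}
Let $z$ be a standard Gaussian vector in a Euclidean space. A randomized procedure makes adaptive linear measurements of $z$, at most $n$ in expectation, and outputs a vector $\hat y$. Let $A,B$ be linear maps into the output space, with $\|B\|_{\rm op}\le1$. Suppose $\E[\hat y\mid z]=Az$ for all $z$ in a Borel set $\cE$ of positive probability. Then
\[
\sup_{z\in\cE}\E\big[\|\hat y-Az\|^2\mid z\big]\ \ge\ \frac{\big(\E[\one\langle Az,Bz\rangle]\big)^2}{n+1}-\E\big[\one\|Az\|^2\big].
\]
\end{lemma}

\begin{proof}
Assume that the left side is finite. By Gram--Schmidt, and after dropping redundant measurements, we may take the measurement directions to be orthonormal. Let $\Pi$ project onto their span, and let $\mathcal O$ be generated by the seed and the results. By induction, each result is standard normal given the past, and given $\mathcal O$ the residual $z^\perp=z-\Pi z$ is standard Gaussian on $\ker\Pi$. In particular, $\E\|\Pi z\|^2\le n$.

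Let $p=\Pr(\cE\mid\mathcal O)$ and $v=\E[\one z^\perp\mid\mathcal O]/p$, with $v=0$ if $p=0$. Cauchy--Schwarz gives
\[
p\|v\|^2=\E[\one\langle z^\perp,v\rangle\mid\mathcal O]\le\sqrt p\,\|v\|,
\]
so $p\|v\|^2\le1$. Since $v\perp\Pi z$, we get $\E[p\|\Pi z+v\|^2]\le n+1$. By unbiasedness, and because $\hat y$ is $\mathcal O$-measurable,
\[
\big|\E[\one\langle Az,Bz\rangle]\big|=\big|\E[\one\langle\hat y,Bz\rangle]\big|
=\big|\E[p\langle\hat y,B(\Pi z+v)\rangle]\big|\le\sqrt{(n+1)\,\E[\one\|\hat y\|^2]}.
\]
Finally, $\E[\one\|\hat y\|^2]-\E[\one\|Az\|^2]=\E[\one\|\hat y-Az\|^2]$, which is at most the supremum.
\end{proof}

We apply the lemma to families in which $f$ is linear in $z$, so that $n+1\le3C$. We also use the following fact. If $\zeta$ is standard Gaussian in dimension $d$, then $\E\|\zeta\|^4\le3d^2$, and Cauchy--Schwarz shows that
\begin{equation}\label{eq:trunc}
\Pr(\cE^c)\le1/12\quad\Longrightarrow\quad\E[\one\|\zeta\|^2]\ge d/2.
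\end{equation}

\subsection{Linear Losses}

Use the constant path, $f(\phi)=G\langle z,\phi\rangle/\sqrt{12P}$ and $\cE=\{\|z\|^2\le12P\}$. The graph is admissible on $\cE$, and $\Pr(\cE^c)\le1/12$. Let $\hat y$ be the average of $\g_t$ over $t\ge T'$. By Lemma~\ref{lem:meas} with $B=I$ and \eqref{eq:trunc}, its worst mean squared error is at least
\[
\frac{G^2}{12P}\Big(\frac{P^2}{12C}-P\Big)\gtrsim\frac{PG^2}C.
\]
By Jensen's inequality this error is at most twice the risk. This gives the term $PG^2/C$ in Statements~\ref{st:minimax} and~\ref{st:limits}(i).

Under conditional unbiasedness, the errors of different rounds are orthogonal. The error of $\hat y$ is then at most $4/T$ times the risk, which proves Statement~\ref{st:limits}(iii).

\subsection{Quadratic Losses}

Let $H=(W+W^\top)/2$, where $W$ is a $P\times P$ matrix of independent standard normals. Then $H$ is standard Gaussian in the space of symmetric matrices with the Frobenius inner product. Put
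\[
f(\phi)=\tfrac c2\,\phi^\top H\phi,\qquad c=\frac\beta{24\sqrt P},\qquad\cE=\{\|H\|_{\rm op}\le24\sqrt P\}.
\]
The graph is admissible on $\cE$. The standard bound $\E\|W\|_{\rm op}\le2\sqrt P$ \cite[Section 7.3]{vershynin} and Markov's inequality give $\Pr(\cE^c)\le1/12$. By orthogonal invariance, $\E[\one H^2]=\tau I$ for some $\tau$. Taking traces and using \eqref{eq:trunc} gives $\tau\ge P/4$.

Let $\Theta$ be any matrix with $P$ rows, and suppose $\hat y$ is unbiased for $cH\Theta$ on $\cE$. Let $U$ be obtained from $\Theta$ by replacing its nonzero singular values by $1$. The map $B:H\mapsto HU$ is a contraction, and $\E[\one\langle H\Theta,HU\rangle]=\tau\|\Theta\|_*$, where $\|\cdot\|_*$ is the nuclear norm. By Lemma~\ref{lem:meas}, the worst mean squared error of $\hat y$ is at least
\begin{equation}\label{eq:nuc}
\frac{c^2\tau^2\|\Theta\|_*^2}{3C}-c^2\tau\|\Theta\|_F^2\ \gtrsim\ \frac{P\beta^2}C\|\Theta\|_*^2.
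\end{equation}
Here we used $\|\Theta\|_F\le\|\Theta\|_*$ and $\tau/(3C)\ge4$.

\paragraph{Statement~\ref{st:minimax} for $h>1/2$.}
Take $\theta_{T'+i}=R(i/T)e_1$ for $0\le i<T'$. This path satisfies \eqref{eq:holder}. Let these points be the columns of $\Theta$, and let the corresponding estimates be the columns of $\hat y$. Then $\|\Theta\|_*^2=R^2\sum_{i<T'}(i/T)^2\ge R^2T/64$. Dividing \eqref{eq:nuc} by $T$ shows that the risk is $\gtrsim P\beta^2R^2/C$.

\paragraph{Statement~\ref{st:limits}(i).}
In a lockstep run, every state after round $T'$ descends from a state produced in round $T'$, whose value of $f$ has already been observed. So all information about $f$ is collected before the path moves.

Run the estimator with the same seed along the $P$ paths $\theta_{T'+i}=R(i/T)e_j$, $1\le j\le P$. These runs share their measurements. Hence \eqref{eq:nuc} applies when $\Theta$ contains the columns of all $P$ paths, and now $\|\Theta\|_*^2\ge P^2R^2T/64$. Dividing by $PT$ shows that the risk is $\gtrsim P^2\beta^2R^2/C$.

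\subsection{Rough Paths}

We prove Statement~\ref{st:minimax} for $h\le1/2$.

\paragraph{The path.}
By Assouad's theorem \cite{assouad}, for $0<h<1$ the interval $[0,1]$ with metric $|x-x'|^h$ has a bi-Lipschitz embedding into some $\R^{d_h}$. Hence there are points $a_0=0,a_1,\dots,a_{T'-1}$ in $\R^{d_h}\times\{0\}\subset\R^P$ with
\begin{equation}\label{eq:bi}
R(|i-i'|/T)^h\lesssim\|a_i-a_{i'}\|\le R(|i-i'|/T)^h.
\end{equation}
Set $\theta_{T'+i}=a_i$, which satisfies \eqref{eq:holder}. Let $y(\phi)$ denote the last $P'=P-d_h$ coordinates of $\phi$. For large $K_h$ we have $P'\ge P/2$ and $T^2e^{-2P'}\le1/12$.

\paragraph{Interpolation.}
Given $v_0,\dots,v_{T'-1}\in\R^{P'}$, use Shepard's weights \cite{shepard} to define
\[
f(\phi)=\sum_i\omega_i(\phi)\langle v_i,y(\phi)\rangle,\qquad
\omega_i(\phi)=\frac{\|\phi-a_i\|^{-\gamma}}{\sum_j\|\phi-a_j\|^{-\gamma}},\qquad\gamma=2+\frac1h,
\]
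with $f(a_i)=0$. This function is linear in the $v_i$. We claim that if $\|v_i-v_{i'}\|\le\eta\|a_i-a_{i'}\|$ for all $i,i'$, then $\nabla f(a_i)=(0,v_i)$ and $\operatorname{Lip}(\nabla f)\lesssim\eta$.

Fix $\phi$ off the path. Let $a_*$ be a nearest path point, at distance $\delta$. Then $\|y(\phi)\|\le\delta$. The gradient and Hessian of $\|\phi-a_i\|^{-\gamma}$ have norms at most $\gamma/\delta$ and $\gamma(\gamma+1)/\delta^2$ times its value. The quotient rule gives
\[
\|\nabla\omega_i\|\lesssim\omega_i/\delta,\qquad\|\nabla^2\omega_i\|_{\rm op}\lesssim\omega_i/\delta^2.
\]
Let $\nu(r)$ count the $a_i$ within distance $r$ of $a_*$. By \eqref{eq:bi}, $\nu(r)\asymp\min\{T,1+T(r/R)^{1/h}\}$, so $\nu(2^k\delta)\lesssim2^{k/h}\nu(\delta)$. The denominator of $\omega_i$ is at least $\nu(\delta)(2\delta)^{-\gamma}$, and $\|\phi-a_i\|\ge\|a_i-a_*\|/2$. Summing over the shells $2^{k-1}\delta<\|a_i-a_*\|\le2^k\delta$ gives
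\[
\sum_i\omega_i\|a_i-a_*\|\lesssim\delta+\delta\sum_{k\ge1}2^{k(1+1/h-\gamma)}\lesssim\delta.
\]
The weights sum to one, so $f-\langle v_*,y\rangle=\sum_i\omega_i\langle v_i-v_*,y\rangle$. By the product rule and the bounds above, the value, gradient and Hessian of this function at $\phi$ have norms $\lesssim\eta\delta^2$, $\eta\delta$ and $\eta$, respectively. The first two bounds show that $f$ is $C^1$ with $\nabla f(a_i)=(0,v_i)$. The third holds off a finite set, and so it bounds $\operatorname{Lip}(\nabla f)$. This proves the claim.

\paragraph{Random gradients.}
Let $z=(z_1,\dots,z_{T'-1})$ have independent standard Gaussian blocks in $\R^{P'}$. Set
\[
v_i=c\sum_{j=1}^{T'-1}j^{-h-1/2}\sin(\pi ij/T')\,z_j,\qquad c=\frac{c_h\beta R}{\sqrt P},
\]
where $c_h>0$ is a small constant. For $x=|i-i'|/T>0$, the coordinates of $v_i-v_{i'}$ are independent centered Gaussians with a common variance $s_{ii'}^2$. Splitting the sum at $j=1/x$ gives
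\[
s_{ii'}^2\le c^2\sum_{j\ge1}j^{-2h-1}\min\{4,(2\pi jx)^2\}\lesssim c^2x^{2h}.
\]
Let $\cE$ be the event that $\|v_i-v_{i'}\|\le3s_{ii'}\sqrt{P'}$ for all pairs. Gaussian concentration and a union bound give $\Pr(\cE^c)\le T^2e^{-2P'}\le1/12$. On $\cE$, the interpolation claim applies with $\eta\lesssim c_h\beta$, by \eqref{eq:bi}. Also $\nabla f(0)=0$, because $v_0=0$. So the graph is admissible on $\cE$ when $c_h$ is small enough.

The last $P'$ coordinates of $\g_{T'},\dots,\g_{T-1}$ form an estimate of $Az=(v_i)_i$ that is unbiased on $\cE$. The sine transform
\[
Bz=\Big(\sqrt{2/T'}\sum_j\sin(\pi ij/T')z_j\Big)_i
\]
is an isometry, and $Az=B\big((b_jz_j)_j\big)$ with $b_j=c\sqrt{T'/2}\,j^{-h-1/2}$. Hence $\langle Az,Bz\rangle=\sum_jb_j\|z_j\|^2$ and $\E\|Az\|^2\le P'(\sum_jb_j)^2$. Apply \eqref{eq:trunc} to each block. Since $P'/(12C)\ge2$, Lemma~\ref{lem:meas} shows that the worst total error is at least
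\[
\Big(\frac{P'^2}{12C}-P'\Big)\Big(\sum_jb_j\Big)^2\ \gtrsim\ \frac{P\beta^2R^2}C\,T\Big(\sum_{j<T'}j^{-h-1/2}\Big)^2.
\]
Grouping $j$ into dyadic blocks shows that the last sum is $\asymp S_h$. Dividing by $T$ completes the proof of Statement~\ref{st:minimax}. \qed

\subsection{Replay is Necessary}

We prove Statement~\ref{st:limits}(ii). For $\|a\|\le R/4$, let the path move linearly from $0$ in round $T'$ to $a$ in round $T-1$. It satisfies \eqref{eq:holder}.

Run a lockstep competitor on $f=0$. As above, the set of points at which it observes $f$ is fixed by round $T'$, so this set does not depend on $a$. Fix $r>0$. Averaging over $a$ in the ball of radius $R/4$ shows that, for some $a$, the set meets the ball of radius $r$ around $a$ with probability at most $p_r=2C(4r/R)^P$.

Fix a smooth function $\chi$ supported in the unit ball, with $1$-Lipschitz gradient and $\nabla\chi(0)\ne0$. The function $f_1(\phi)=\beta r^2\chi((\phi-a)/r)$ gives an admissible graph when $\beta r\le G$. Put $\Delta=\|\nabla f_1(a)\|=\beta r\|\nabla\chi(0)\|$.

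With the same seed, the runs on $0$ and on $f_1$ agree outside an event of probability at most $p_r$. Let $\g,\g'$ be their final outputs, with root mean squared errors $e,e'$. Unbiasedness and Cauchy--Schwarz give
\[
\Delta=\|\E[\g'-\g]\|\le\sqrt{p_r}\,(e+e'+\Delta).
\]
Thus $e+e'\ge\Delta(p_r^{-1/2}-1)$. As $r\to0$, the right side grows like $r^{1-P/2}$, which is unbounded because $P\ge3$. The risk is at least $\max\{e^2,e'^2\}/T$, so it is infinite. \qed

\end{document}
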